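# STOCHASTIC APPROXIMATION WHEN THE PROBING DEPENDS ON THE NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The minimum point of a fixed function of smoothness $\beta\ge2$, strongly convex at its minimum, is estimated from measurements with arbitrary bounded noises. The probing variable, which is the only randomness available, may depend on the noise. Given the past and the current noise, its law is only assumed to be at most $1+\varepsilon$ times the nominal law. We prove that convergence can be guaranteed if and only if $\varepsilon<1$. For $\varepsilon$ bounded away from 1 the minimax mean square error has the order
$$\Big(n^{-1/2}+\frac{\varepsilon}{\ln(2+n\varepsilon^2)}\Big)^{2(\beta-1)/\beta},$$
and one algorithm attains it without knowing $\varepsilon$. For fixed $0<\varepsilon<1$ we find the exact constant for strongly convex functions with Lipschitz gradient (in the maximum norm) and for a signal of constant amplitude. If the noise is bounded only in mean square, or the function has a random parameter, then convergence cannot be guaranteed for any $\varepsilon>0$.

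## 1. INTRODUCTION

Let $f$ be an unknown function with minimum point $\theta_*$, observed through measurements $y_t=f(x_t)+\xi_t$. Granichin [1] showed that the noises $\xi_t$ need be neither independent nor centered if the points $x_t$ are perturbed by random probing variables $\zeta_t$. The mean square error then has the order $n^{-(\beta-1)/\beta}$, which Polyak and Tsybakov [2] had proved optimal for independent noises. The argument requires $\zeta_t$ to be exactly independent of $\xi_1,\dots,\xi_t$.

We ask what remains when this independence is only approximate, as when the probing generator and the sensor feel a common disturbance.

Later work on optimal rates keeps the independence assumption [3,4], as does the regression theory of Goldenshluger and Polyak [5]. At the other extreme, a noise that is an arbitrary bounded function of the measurement point leaves an error that never vanishes [6]. One might expect the same under partial dependence, since a correlation $\varepsilon$ between probing and noise biases the usual linear estimates by an amount of order $\varepsilon$.

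For bounded noises this expectation is wrong. The bias can be removed by averaging exponentials of the measurements. We determine how fast it can be removed and when this becomes impossible.

The closest earlier work known to us concerns observational studies. Our comparison of two points is a sequential form of Rosenbaum's model of hidden bias [7]. Rosenbaum [8] found that tests which emphasize large responses are less sensitive to such bias. Howard and Pimentel [9] gave tests that withstand any fixed bias against certain light-tailed i.i.d. alternatives. The idea that extreme observations resist hidden bias is theirs. Our contribution is a minimax theory for arbitrary dependent noises, with matching bounds over all adaptive choices of measurement points.

Our condition on the probing is of the type introduced for imperfect random sources in [10,11]. Adaptation uses a variant of Lepski's method [12], which was applied in [13] to choose between the mean and the midrange. The lower bounds hide a shift in a Laplace density, as in differential privacy [14].

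Section 3 gives the algorithm and its optimality, and Section 4 an exact constant. Section 5 treats the unbounded noises and random parameters allowed in [1]. The last section applies the method to spotting a signal.

## 2. PROBLEM STATEMENT

Let $\Theta\subset\mathbb R^N$ be convex and compact, with the origin in its interior, and let $\Theta'$ be its open $\Delta$-neighbourhood. The probing variables $\zeta_t$ take values in a standard Borel space with a nominal law $P_\zeta$. We suppose that some set $Z_0$ has $P_\zeta(Z_0)=1/2$.

An *algorithm* chooses $x_t\in\Theta'$ as a Borel function of $\zeta_1,\dots,\zeta_t,y_1,\dots,y_{t-1}$ and receives
$$y_t=f(x_t)+\xi_t .$$
Its estimate $\theta_n$ is a Borel function of the data $(\zeta_t,y_t)_{t\le n}$. It has no other source of randomness.

We make the following assumptions.

1. For some $\beta\ge2$ and all $\theta\in\Theta$, $x\in\Theta'$, we have $|f(x)-T_\theta(x)|\le L|x-\theta|^\beta$. Here $T_\theta$ is the Taylor polynomial of $f$ at $\theta$ of degree $\ell$, the largest integer less than $\beta$.

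2. The minimum point $\theta_*$ lies in $\Theta$, and for all $\theta\in\Theta$
$$(\theta-\theta_*,\nabla f(\theta))\ge\mu|\theta-\theta_*|^2,\qquad|\nabla f(\theta)|\le A|\theta-\theta_*|.$$

3. $|f|\le B$ on $\Theta'$.

4. $|\xi_t|\le\sigma$ for all $t$, where $\sigma>0$.

5. Let $\mathcal G_t$ be generated by $\zeta_1,\dots,\zeta_{t-1},\xi_1,\dots,\xi_t$. For every measurable set $U$,
$$\mathbb P(\zeta_t\in U\mid\mathcal G_t)\le(1+\varepsilon)P_\zeta(U).$$

For $\varepsilon=0$, condition 5 says that $\zeta_t$ is independent of $\mathcal G_t$. If $\zeta_t$ is a nominally uniform bit string, it says that the string loses at most $\log_2(1+\varepsilon)$ bits of min-entropy. The noise may depend on earlier probing variables in any way.

To keep the class nondegenerate we take $0<\mu<A\le L$ and $B\ge A(\operatorname{diam}\Theta')^2$. The minimax risk is
$$R_n(\varepsilon)=\inf\,\sup\ \mathbb E|\theta_n-\theta_*|^2 .$$
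The infimum is over algorithms. The supremum is over functions and joint laws of $\{\zeta_t,\xi_t\}$ satisfying conditions 1–5.

Unless stated otherwise, $0\le\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<1$. Positive constants $C,c$, and those implied by $\asymp$, may depend on $\varepsilon_0$ and on the fixed parameters above, including $N$. They do not depend on $n$ or $\varepsilon$. Put
$$\gamma=\operatorname{artanh}\varepsilon,\qquad\rho(m)=\frac1{\sqrt m}+\frac{\varepsilon}{\ln(2+m\varepsilon^2)}\quad(m>0).$$
Then $\varepsilon\le\gamma\le C\varepsilon$. The function $\rho$ decreases, and $\rho(1)<3$. The function $\sqrt m\,\rho(m)$ is nondecreasing, because $(2+x)\ln(2+x)>2x$ for $x\ge0$.

## 3. MAIN RESULT

Put $z_t=1$ if $\zeta_t\in Z_0$ and $z_t=-1$ otherwise. By condition 5, $\bar z_t=\mathbb E(z_t\mid\mathcal G_t)$ satisfies $|\bar z_t|\le\varepsilon$.

To *merge* a finite list of estimates $G_j$ with radii $s_j$, start from $0$ and project successively onto the intervals $[G_j-s_j,G_j+s_j]$, in increasing order of $j$.

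**Comparison of two points.** Let $x^+,x^-$ be determined by the past. Make $m$ measurements, at $x^+$ when $z_t=1$ and at $x^-$ otherwise. Then
$$y_t=Dz_t+v_t,\qquad D=\frac{f(x^+)-f(x^-)}2,\qquad v_t=\xi_t+\frac{f(x^+)+f(x^-)}2. \tag{1}$$
For real $j\ge1$ and $V>0$ define
$$\hat D(j,V)=\frac V{2j}\ln\frac{\sum_t\exp(jz_ty_t/V)}{\sum_t\exp(-jz_ty_t/V)}. \tag{2}$$
Take $V=\sigma+B$. The result $\hat D$ of the comparison is obtained by merging the estimates $\hat D(j,V)$, $j=1,\dots,1+\lfloor\ln m\rfloor$, with radii $s_j=Vje^{j/2}m^{-1/2}$.

**Gradient estimate.** Put $u_p=p/\ell$ for $p=1,\dots,\ell$. Choose weights $w_p$ with $\sum_pw_pu_p=1$ and $\sum_pw_pu_p^k=0$ for $k=2,\dots,\ell$. Given $\theta\in\Theta$ and $M\ge1$, consider the integers $i\ge0$ with $2^i\le2M^{1/(2\beta)}$, and put
$$h_i=\tfrac14\Delta\,2^iM^{-1/(2\beta)},\qquad m_i=\lceil2^{-i}M\rceil .$$
For each coordinate vector $e_l$, compare the points $\theta\pm h_iu_pe_l$ using $m_i$ measurements, with result $\hat D_{ip}$. Merge the numbers $h_i^{-1}\sum_pw_p\hat D_{ip}$ with radii $Lh_i^{\beta-1}\sum_p|w_p|$. This gives the $l$-th coordinate of a vector $G(\theta,M)$, at a total cost of at most $CM$ measurements.

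**Recursion.** With $q=(1-\mu^2/A^2)^{1/2}$ and $\mathcal P_\Theta$ the projection onto $\Theta$, put
$$\vartheta_0=0,\qquad\vartheta_k=\mathcal P_\Theta\big(\vartheta_{k-1}-\mu A^{-2}G(\vartheta_{k-1},q^{-k})\big). \tag{3}$$
The estimate $\theta_n$ is the last $\vartheta_k$ completed by time $n$. Nothing in this algorithm depends on $\varepsilon$ or $\varepsilon_0$.

**Theorem 1.** *Let conditions 1–5 hold.*

*(a) If $\varepsilon\le\varepsilon_0<1$, then algorithm (3) gives $\theta_n\to\theta_*$ with probability one, and*
$$\mathbb E|\theta_n-\theta_*|^2\le C\rho(n)^{2(\beta-1)/\beta}.$$

*(b) If $\varepsilon\le\varepsilon_0<1$, then $R_n(\varepsilon)\ge c\,\rho(n)^{2(\beta-1)/\beta}$.*

*(c) If $\varepsilon\ge1$, then $\inf_nR_n(\varepsilon)>0$.*

Thus the classical rate survives exactly when $\varepsilon=O(n^{-1/2})$. For fixed $0<\varepsilon<1$ the rate is $(\ln n)^{-2(\beta-1)/\beta}$.

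Part (a) rests on two lemmas. They use only that $y_t=Dz_t+v_t$, where $v_t$ is $\mathcal G_t$-measurable and $|\bar z_t|\le\varepsilon$.

**Lemma 1.** *For $j\ge1$ and $r>0$,*
$$\mathbb P\Big(|\hat D(j,V)-D|>\frac{V\gamma}j+r,\ \ \max_t|v_t|\le V\Big)\le2\exp\Big(-\frac{(1-\varepsilon)^2mr^2}{4V^2e^j}\Big).$$

*Proof.* Put $\lambda=j/V$, $S_t=\sinh\lambda v_t$ and $K_t=\cosh\lambda v_t$. Since $e^{\pm\lambda z_ty_t}=e^{\pm\lambda D}(K_t\pm z_tS_t)$, we have
$$\hat D(j,V)-D=\lambda^{-1}\operatorname{artanh}W,\qquad W=\frac{\sum z_tS_t}{\sum K_t}.$$
When $\max|v_t|\le V$ this error is at most $V$ in absolute value, so we may assume $r\le V$. If the error exceeds $\gamma/\lambda+r$, then
$$W>\tanh(\gamma+\lambda r)\ge\varepsilon+(1-\varepsilon)\tanh\lambda r\ge\varepsilon+u,\qquad u=\frac{3(1-\varepsilon)r}{4V}.$$
As $|\bar z_tS_t|\le\varepsilon K_t$, it follows that $\sum(z_t-\bar z_t)S_t>u\sum K_t$.

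Hoeffding's lemma, applied conditionally at each step, gives for every $b$
$$\mathbb E\exp\Big(b\sum(z_t-\bar z_t)S_t-\frac{b^2}2\sum S_t^2\Big)\le1 .$$
Take $b=ue^{-j}$. On our event $S_t^2\le e^jK_t$ and $K_t\ge1$, so the exponent is at least $mu^2e^{-j}/2$. Markov's inequality bounds the upper tail. The lower tail is symmetric. ∎

We also need a property of merging. Suppose that $|G_j-g|\le s_j+E_j$ for all $j$, with $E_j\ge0$. Then the merged value $G$ satisfies
$$|G-g|\le2s_j+\max_{i\ge j}E_i\quad\text{for every }j. \tag{4}$$
Indeed, after projection $j$ the error is at most $2s_j+E_j$. Each later interval $i$ has a point within $E_i$ of $g$. Projecting onto it therefore either does not increase the error or leaves it at most $E_i$.

**Lemma 2.** *If $|v_t|\le V$ for all $t$, then*
$$|\hat D-D|\le V\delta_m+X,\qquad\mathbb EX^2\le CV^2/m,$$
*where $\delta_m\le C\rho(m)$ is nonrandom. Moreover, $\delta_m\le(1+o(1))\gamma/\ln(m\varepsilon^2)$ as $m\varepsilon^2\to\infty$.*

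*Proof.* Put $X_j=(|\hat D(j,V)-D|-V\gamma/j-s_j)_+$ and $X=\max_jX_j$. Integrating the bound of Lemma 1 gives
$$\mathbb EX_j^2\le\frac{8V^2}{(1-\varepsilon)^2m}\exp\Big(j-\frac{(1-\varepsilon)^2j^2}4\Big).$$
Summing over $j$ bounds $\mathbb EX^2$. By (4) we may take
$$\delta_m=\min_j\big(\gamma/j+2je^{j/2}m^{-1/2}\big).$$
If $\Lambda=\ln(m\varepsilon^2)$ is large, choose $j=\lfloor\Lambda-5\ln\Lambda\rfloor$. The first term is then $(1+o(1))\gamma/\Lambda$, and the second is at most $2\varepsilon\Lambda^{-3/2}$. Otherwise $\gamma\le Cm^{-1/2}$, and we choose $j=1$. ∎

*Proof of Theorem 1(a).* Write $\alpha=(\beta-1)/\beta$. Fix $M\ge1$, and put $x=M\varepsilon^2$ and $Q=\sqrt M\rho(M)$, so that $1\le Q\le2+x$.

Let $i_*$ be the largest integer with $2^{i_*\beta}\le Q$. Since $\rho(M)<3$, this index is used by the algorithm, and $h_{i_*}\asymp\rho(M)^{1/\beta}$. From $2^{i_*}\le\sqrt Q\le\sqrt{2+x}$ we get
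$$2^{i_*/2}M^{-1/2}\le\rho(M),\qquad 2+2^{-i_*}x\ge\sqrt{2+x}.$$
Hence $\rho(2^{-i_*}M)\le3\rho(M)$, and so $\rho(m_i)\le3\cdot2^{(i-i_*)/2}\rho(M)$ for $i\ge i_*$.

By condition 1 and the choice of the weights, the exact half-differences satisfy
$$\Big|h_i^{-1}\sum_pw_pD_{ip}-\partial_lf(\theta)\Big|\le Lh_i^{\beta-1}\sum_p|w_p| .$$
Now (4) at the index $i_*$, together with Lemma 2, yields
$$|G(\theta,M)-\nabla f(\theta)|\le C\rho(M)^\alpha+Y,\qquad\|Y\|_{L^2}\le C\sum_i\frac{m_i^{-1/2}}{h_i}\le CM^{-\alpha/2}.$$

Condition 2 gives $|\theta-\mu A^{-2}\nabla f(\theta)-\theta_*|\le q|\theta-\theta_*|$. Therefore
$$|\vartheta_k-\theta_*|\le q|\vartheta_{k-1}-\theta_*|+C\rho(q^{-k})^\alpha+CY_k,\qquad\mathbb EY_k^2\le Cq^{k\alpha}. \tag{5}$$
Since $\sum_k\mathbb EY_k^2<\infty$, we have $Y_k\to0$, and hence $\vartheta_k\to\theta_*$, with probability one.

Next take $L^2$ norms in (5) and use $\rho(q^{-i})\le q^{-(k-i)/2}\rho(q^{-k})$ for $i\le k$. Summing the geometric series gives $\|\vartheta_k-\theta_*\|_{L^2}\le C\rho(q^{-k})^\alpha$. The last step completed by time $n$ has $q^{-k}\ge cn$, which proves (a). ∎

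For the lower bounds we construct noises under which two close functions produce almost the same data.

**Lemma 3.** *Fix an algorithm and two Borel functions with $\sup|f_0-f_1|\le a$, where $a>0$. In each case below there are two joint laws of $\{\zeta_t,\xi_t\}$, one for each function, that satisfy condition 5 and have the stated properties.*

*(a) If $\varepsilon\le\varepsilon_0$ and $a\le\sigma/8$: the noises satisfy $|\xi_t|\le\sigma$, and the total variation distance between the two laws of the data satisfies*
$$\mathrm{TV}^2\le Cn(\gamma+a/\sigma)^2\exp(-2\gamma\sigma/a). \tag{6}$$

*(b) If $0<\varepsilon<1$: the laws of the data coincide, and $\mathbb P(|\xi_t|>3a+r)\le2e^{-2\gamma r/a}$ for $r\ge0$.*

*(c) If $\varepsilon\ge1$: the laws of the data coincide, and $|\xi_t|\le3a$.*

*Proof.* We specify the law of $(\zeta_t,\xi_t)$ given the past data. For a known function these data determine the past noises. Given them, $x_t$ is a function $x(\zeta)$ of $\zeta=\zeta_t$. Put $d(\zeta)=(f_0-f_1)(x(\zeta))$. First let $\varepsilon<1$, and put $\lambda=2\gamma/a$.

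*Centering.* Choose $\bar d\in[-a,a]$ so that the positive and negative parts of $b=d-\bar d$ satisfy
$$\int(1-e^{-\lambda b_+})\,dP_\zeta=\int(1-e^{-\lambda b_-})\,dP_\zeta=:J .$$
For $\lambda>0$ the difference of the two sides is continuous and strictly monotone in $\bar d$. So $\bar d$ exists, is unique, and depends measurably on the past. For $\lambda=0$ take $\bar d=0$. With $s=P_\zeta(b>0)$,
$$J^2\le s(1-s)\big(1-e^{-\lambda(a-\bar d)}\big)\big(1-e^{-\lambda(a+\bar d)}\big)\le\tfrac14(1-e^{-\lambda a})^2 .$$
Since $e^{-\lambda a}=(1-\varepsilon)/(1+\varepsilon)$, this gives $1-J\ge1/(1+\varepsilon)$.

*A common law.* Put $p(u)=\exp(-\lambda(|u|-2a)_+)$ and $u'=u+b(\zeta)$. Consider the measure, of Metropolis type,
$$\pi(d\zeta,du)=\min\{p(u),p(u')\}\,P_\zeta(d\zeta)\,du .$$
The weight $\min\{1,p(u')/p(u)\}$ is at most 1. Because $|b|\le2a$, it is at least $e^{-\lambda b_+}$ when $u\ge0$ and at least $e^{-\lambda b_-}$ when $u\le0$. For every $u$ its $P_\zeta$-mean is thus at least $1/(1+\varepsilon)\ge1/2$.

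Consequently the conditional law of $\zeta$ given $u$ is at most $(1+\varepsilon)P_\zeta$, and the marginal density of $u$ lies between $p/2$ and $p$. The same statements hold for $u'$, by replacing $b$ with $-b$.

Use the noise $\xi_t=u$ with $f_0$, and the noise $\xi_t=u'+\bar d=u+d(\zeta)$ with $f_1$. In both cases $y_t=f_0(x(\zeta))+u$.

*Part (b).* Draw $(\zeta,u)$ from the normalized $\pi$ in both cases. Condition 5 holds and the data have the same law. The bounds on the marginal densities give the tail estimate.

*Part (c).* Let $p$ be the indicator of $[-2a,2a]$, and let $\bar d$ be the least median of $d$. For $|u|\le2a$ the weight equals 1 on a set of nominal probability at least $1/2$, and likewise for $u'$. The conditional laws are at most $2P_\zeta$, and we proceed as in (b).

*Part (a).* Put $\nu=\lambda+4/\sigma$ and
$$\chi(u)=\min\{1,\nu(\sigma-a-|u|)_+\},\qquad g_0=\chi(u),\qquad g_1=\chi(u').$$
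With $f_i$, draw $(\zeta,u)$ from $g_i^2\pi/\|g_i\|^2$, where norms are in $L^2(\pi)$. The factor $g_i$ is a function of the corresponding noise, so condition 5 is preserved. Also $|\xi_t|\le\sigma$.

For $|u|\le1/\nu$ we have $\chi(u)=1$ and $p(u)\ge e^{-1}$. Thus $\|g_0\|^2\ge1/(e\nu)$, and the same holds for $g_1$.

Where $g_0\ne g_1$, one of $|u|,|u'|$ exceeds $\sigma-a-1/\nu$. There the density of $\pi$ is at most $\exp(1+6\gamma-\lambda\sigma)$. Furthermore,
$$\int(\chi(u+b)-\chi(u))^2du\le b^2\int\chi'(u)^2du\le8a^2\nu .$$
The squared Hellinger distance at one step is therefore at most
$$\Big\|\frac{g_0}{\|g_0\|}-\frac{g_1}{\|g_1\|}\Big\|^2\le\frac{4\|g_0-g_1\|^2}{\|g_0\|^2}\le32\,(a\nu)^2e^{2+6\gamma-\lambda\sigma}=:\eta,$$
whatever the past. By successive integration, the Hellinger affinity of the two laws of the data is at least $1-n\eta/2$. Hence $\mathrm{TV}^2\le n\eta$. Since $a\nu=2\gamma+4a/\sigma$, this is (6). ∎

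We shall use two consequences. For every sufficiently small constant $c$,
$$a=c\sigma\rho(n)\quad\text{allows}\quad\mathrm{TV}\le1/2. \tag{7}$$
Indeed, if the first term of $\rho(n)$ is the larger one, use the laws built for $\varepsilon=0$, which give $\mathrm{TV}^2\le Cc^2$. Otherwise (6) gives $\mathrm{TV}^2\le Cn\varepsilon^2(2+n\varepsilon^2)^{-1/c}\le C2^{1-1/c}$.

Also, if $\Lambda=\ln(n\varepsilon^2)\to\infty$, then
$$a=\frac{2\sigma\gamma}{\Lambda+\sqrt\Lambda}\quad\text{allows}\quad\mathrm{TV}^2\le Ce^{-\sqrt\Lambda}\to0. \tag{8}$$

*Proof of Theorem 1(b),(c).* If two targets differ by $r$ in one coordinate, the two squared errors of any estimate sum to at least $r^2/2$. Integrating against the minimum of the two laws shows that the larger risk is at least
$$(1-\mathrm{TV})\,r^2/4. \tag{9}$$

Take $\varphi\in C_c^\infty(\mathbb R)$ with $|\varphi|\le1$ and $\varphi(u)=u$ for $|u|\le1/2$. Following [2], put
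$$f_0(x)=\tfrac14(\mu+A)|x|^2,\qquad g_a(x)=a\,\varphi(x^{(1)}/h),\qquad a=c_0h^\beta,\quad0<h\le1, \tag{10}$$
where $x^{(1)}$ is the first coordinate.

Fix $c_0$ small. Then for all $s\in[0,1]$ the Hessian of $f_0+sg_a$ lies between $\mu I$ and $AI$, and the Taylor remainder of $g_a$ is at most $Cc_0|x-\theta|^\beta$. So $f_0+sg_a$ satisfies conditions 1–3. Its minimum point is
$$-\frac{2sa}{(\mu+A)h}\,e_1,$$
at distance $sc_1a^{(\beta-1)/\beta}$ from that of $f_0$, for a constant $c_1>0$.

Apply (9) to $f_0$ and $f_0+g_a$. The choice (7) gives (b). A small fixed $a$ and Lemma 3(c) give (c). ∎

## 4. THE EXACT CONSTANT

Consider the differentiable functions on $\Theta'$ with $|f|\le B$, minimum point in $\Theta$, and
$$\mu|x-x'|^2\le(x-x',\nabla f(x)-\nabla f(x'))\le A|x-x'|^2 .$$
Let $R_n^\infty(\varepsilon)$ be the minimax risk over this class under conditions 4 and 5, with the loss $|\theta_n-\theta_*|_\infty^2$.

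**Theorem 2.** *For fixed $0<\varepsilon<1$ and any fixed dimension, as $n\to\infty$,*
$$R_n^\infty(\varepsilon)\sim\Big(\frac1\mu-\frac1A\Big)\frac{\sigma\operatorname{artanh}\varepsilon}{\ln n}.$$

*Proof.* Put $\kappa=1/\mu-1/A$. Take two functions of the class whose minimum points are at distance $r$. Let $d$ be their difference on the line through these points.

With a suitable orientation, $d'\ge\mu r$ between the two points. So the oscillation of $d$ is at least $\mu r^2$. Also $d'$ is Lipschitz with constant $A-\mu$. If $\mu r/(A-\mu)<\Delta$, we may integrate over the two adjacent segments of that length as well, and obtain
$$\sup d-\inf d\ge\mu r^2+\frac{\mu^2r^2}{A-\mu}=\frac{r^2}\kappa . \tag{11}$$

*Lower bound.* Define $F$ by $F(-r/2)=F'(-r/2)=0$, with $F''=A$ on the segment of length $\mu r/(A-\mu)$ immediately to the left of $-r/2$, and $F''=\mu$ elsewhere. For small $r$ the two functions
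$$F(\pm x^{(1)})+\frac\mu2\sum_{l>1}(x^{(l)})^2$$
belong to the class and give equality in (11). Their difference is odd in $x^{(1)}$, so its uniform norm is $a=r^2/(2\kappa)$. With $a$ from (8), the bound (9) equals $(1-o(1))\kappa\sigma\gamma/\ln n$.

*Upper bound.* Take a $(\ln n)^{-2}$-net of $\Theta'$ with $O((\ln n)^{2N})$ points. Divide the measurements equally among all pairs of its points, and measure each pair as in (1). Each pair receives $m$ measurements, where $\ln m\sim\ln n$.

Fix $\omega\in(0,1)$ and put $j=(1-\omega)\ln m$. For each pair compute $\tilde D=\hat D(j,\sigma+B)$. For every $y^\circ\in\omega\mathbb Z$ with $|y^\circ|\le\sigma+B+2$, also compute (2) from the data $y_t-y^\circ$, with $V=\sigma+2\omega$. Keep the estimate whose $y^\circ$ is nearest to the midrange of the numbers $y_t-\tilde Dz_t$.

Apply Lemma 1, with deviation $(\ln n)^{-2}$, to all the computed estimates. With probability $1-O(1/n)$ none of its exceptional events occurs. In that case $|\tilde D-D|\le\omega$ for large $n$. The $v_t$ of one pair lie in an interval of length $2\sigma$, so the selected $y^\circ$ satisfies $\max_t|v_t-y^\circ|\le\sigma+2\omega$. Every retained estimate therefore has error less than
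$$\delta=(\sigma+2\omega)\gamma/j+2(\ln n)^{-2}.$$

Call a function of the class *compatible* if all its half-differences on the net differ from the retained estimates by less than $\delta$. The class is uniformly Lipschitz, so the difference of two compatible functions has oscillation at most $4\delta+O((\ln n)^{-2})$. Their minimum points are thus close enough for (11) to apply. It gives $r^2\le4\kappa\delta+O((\ln n)^{-2})$.

In each coordinate, output the midpoint of the range of the compatible minimum points, or $0$ if there are none. The ends of this range are semicontinuous in the estimates, so the rule is Borel. With probability $1-O(1/n)$ the true function is compatible, and the loss is then at most $\kappa\delta+O((\ln n)^{-2})$. The loss is always bounded. Let $n\to\infty$ and then $\omega\to0$. ∎

## 5. UNBOUNDED NOISES AND RANDOM PARAMETERS

The measurement model of [1] is wider than ours in two ways. We consider the corresponding extensions.

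**(i)** Condition 4 is replaced by $\mathbb E\xi_t^2\le\sigma^2$.

**(ii)** The measurements are $y_t=f_{\tau_t}(x_t)+\xi_t$ for an unknown family with $|f_\tau|\le B$, whose mean $f=\mathbb Ef_\tau$ satisfies conditions 1–3. The $\tau_t$ are identically distributed, $\mathcal G_t$ also contains $\tau_1,\dots,\tau_{t-1}$, and $\tau_t$ is independent of $(\mathcal G_t,\zeta_t)$.

Neither extension changes the rate when $\varepsilon=0$. Each of them rules out guaranteed convergence when $\varepsilon>0$.

**Theorem 3.** *(a) Under (i), under (ii), or under both, uniformly in $\varepsilon\le\varepsilon_0$,*
$$R_n(\varepsilon)\asymp(\varepsilon^2+1/n)^{(\beta-1)/\beta}.$$

*(b) Let the function be fixed and $0<\varepsilon<1$. Replace condition 4 by $\mathbb E\Phi(|\xi_t|)\le1$, where $\Phi$ is continuous and nondecreasing with $\Phi(0)=0$. Then $R_n(\varepsilon)\to0$ if and only if*
$$\limsup_{r\to\infty}r^{-1}\ln\Phi(r)=\infty .$$

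*Proof.* (a) For the upper bound, estimate $D$ by $m^{-1}\sum z_ty_t$. The error is the sum of $m^{-1}\sum\bar z_tv_t$ and the averages of two martingale difference sequences, $(z_t-\bar z_t)v_t$ and $z_t(f_{\tau_t}-f)(x_t)$. Its $L^2$ norm is at most $C(\varepsilon+m^{-1/2})$.

In step $k$ of (3) use $m=\lceil q^{-k}\rceil$ and the single width $h=\frac14\Delta(\varepsilon+m^{-1/2})^{1/\beta}$, without merging. The gradient error has $L^2$ norm at most $C(\varepsilon+m^{-1/2})^{(\beta-1)/\beta}$, and the summation after (5) applies.

The lower bound of order $n^{-(\beta-1)/\beta}$ follows from Theorem 1(b). It remains to obtain one of order $\varepsilon^{2(\beta-1)/\beta}$.

Under (i), use the functions (10) and Lemma 3(b) with $a=c\varepsilon$. For small $c$ we have $\mathbb E\xi_t^2\le C(a+a/\gamma)^2\le\sigma^2$, and (9) gives the bound.

Under (ii), put $w=\min(\sigma,B/4)$ and $a=c\varepsilon$ with $c\le\min(c_0,w/6)$. Let $\tau_t,\tau_t'$ be independent and uniform on $[-1,1]$, and put
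$$H_x(\tau)=w\tau+g_a(x)(1-\tau^2).$$
This maps $[-1,1]$ onto $[-w,w]$, with derivative in $[w-2a,w+2a]$. Draw $\zeta_t$ from $P_\zeta$, independently of the past and of $\tau_t,\tau_t'$. Consider two models:
$$f_\tau(x)=f_0(x)+H_x(\tau),\quad\xi_t=w\tau_t';$$
$$f_\tau(x)=f_0(x)+w\tau,\quad\xi_t=H_{x_t}(\tau_t').$$
Exchanging $\tau_t$ and $\tau_t'$ shows that they give the same law of the data.

The first model has independent probing. In the second, the conditional densities of $\xi_t$ for different values of $\zeta_t$ differ by a factor of at most $(w+2a)/(w-2a)\le1+\varepsilon$. Condition 5 follows by Bayes' formula. The mean functions are $f_0+\frac23g_a$ and $f_0$, so (9) applies again.

(b) Suppose the upper limit is finite, so that $\Phi(r)\le Ke^{Kr}$ for some $K$. The absolute values of the noises in Lemma 3(b) are stochastically dominated by $3a+a(\ln2+\mathcal E)/(2\gamma)$, where $\mathcal E$ is standard exponential. By dominated convergence, $\mathbb E\Phi(|\xi_t|)\le1$ for some small fixed $a>0$. Then (9) and (10) bound the risk away from zero.

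Otherwise let $r\to\infty$ along a sequence with $r/\ln\Phi(r)\to0$, and put
$$m=\lceil\Phi(r)^{1/2}\rceil,\qquad V=r+B,\qquad j=\tfrac12\ln m .$$
In a comparison of length $m$, $\mathbb P(\max|v_t|>V)\le m/\Phi(r)\to0$. Both $V\gamma/j$ and $Vm^{-1/8}$ tend to zero. By Lemma 1 with deviation $Vm^{-1/8}$, the projection of $\hat D(j,V)$ onto $[-B,B]$ has mean square error tending to zero, uniformly.

Choosing first a small width $h$ and then a large $r$, we can estimate the gradient with any prescribed mean square accuracy. Finitely many steps of (3) then make the risk as small as desired. ∎

## 6. SPOTTING A SIGNAL WITH DEPENDENT PROBING

Consider the signal model of [1] with a constant amplitude:
$$y_t=\tau x_t+v_t,\qquad|\tau|\le1,\quad|x_t|\le1,\quad|v_t|\le\sigma .$$
The inputs $x_t$ are chosen by an arbitrary algorithm. Condition 5 holds with $v_t$ in place of $\xi_t$. Put
$$\delta^*=\frac{\sigma\operatorname{artanh}\varepsilon}{\ln(n\varepsilon^2)} .$$

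**Theorem 4.** *Let $\varepsilon\le\varepsilon_0<1$. The minimax root mean square error for $\tau$ has the order $\rho(n)$. If $n\varepsilon^2\to\infty$, where $\varepsilon$ may vary with $n$, then:*

*(a) this error equals $(1+o(1))\delta^*$;*

*(b) in testing $\tau=0$ against $|\tau|\ge K\delta^*$ with $K>0$ fixed, the minimax sum of the error probabilities tends to $0$ if $K>2$, and to $1$ if $K<2$.*

*The estimation bounds are attained without knowledge of $\varepsilon$.*

*Proof.* Take $x_t=z_t$ and use $\hat D$ with $V=\sigma$ and $m=n$. Lemma 2 gives the upper bounds for estimation, since $n^{-1/2}=o(\delta^*)$ when $n\varepsilon^2\to\infty$. For $K>2$, declare the signal present when $|\hat D|>K\delta^*/2$. By Lemma 2 and Chebyshev's inequality, both error probabilities tend to zero.

For the lower bounds apply Lemma 3(a) to the functions $\pm ax/2$. Their amplitudes differ by $a$. So (7) and (9) give the order, while (8) and (9) give the constant. If $K<2$, the functions $0$ and $K\delta^*x$ eventually differ by less than the $a$ of (8). Then $\mathrm{TV}\to0$, which proves the rest of (b). ∎

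Finally, consider a Santha–Vazirani source [10] in place of condition 5. Here $\zeta_t$ is a string of any fixed number of signs. Each sign has conditional mean at most $\varepsilon<1$ in absolute value, given $\mathcal G_t$ and the earlier signs. Theorems 1(a),(b), 2 and 4 remain true, with the same leading constants in the last two.

The upper bounds use only the first sign. For the lower bounds, take $P_\zeta$ uniform and $\bar d=0$ in the proof of Lemma 3(a). The weights then lie in $[e^{-2\gamma},1]$, so any two strings have conditional probabilities within a factor $(1+\varepsilon)/(1-\varepsilon)$. Summing over the continuations of a prefix gives the required bound on each sign, as observed in [15]. The lower bound $1/2$ on the mean weight becomes $e^{-2\gamma}$, which changes only $C$ in (6). Thus processing many imperfect bits per measurement improves neither these rates nor these constants.
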